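\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{A three-quarters law for Bayesian aggregation of forecasts with uniform overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ernst, Pemantle, Satop\"a\"a and Ungar aggregate two forecasters who each see half of the evidence, with uniformly distributed overlap. This is the law of any two members of a crowd who see independent random halves of a circle. We show that the optimal Brier loss for a one-shot poll of $N$ such forecasters has exact order $N^{-3/4}$, and we give a closed-form aggregator attaining this order. Every aggregator that is monotone in the forecasts has loss of order at least $N^{-1/2}/\log N$.
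\end{abstract}

\section{Introduction}\label{sec:intro}

A person who combines probability forecasts rarely knows how much evidence the forecasters have in common. For two forecasters, \cite{EPSU} expresses this ignorance by a uniform prior on the overlap and finds the optimal aggregator explicitly. Forecasters in a poll are, however, sampled from a population, and a prior on the overlap of two of them is a statement about that population. We ask which population the uniform prior describes, and how quickly a poll of it learns the outcome.

If the evidence lies on a circle and each forecaster reads an unbroken half of it, exactly one population fits. Our main results, Theorems~\ref{th:upper} and~\ref{th:lower}, show that the best possible loss in a poll of size $N$ then has order $N^{-3/4}$. An extremized average gives the familiar exponent $1/2$, and Theorem~\ref{th:monotone} shows that no monotone aggregator has a better one. Thus, to attain the optimal rate, one must sometimes lower the consensus when a forecaster raises a forecast.

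The rest of the introduction reviews the model and earlier work. The population is constructed in \S\ref{sec:crowd} and the aggregator in \S\ref{sec:upper}. The two lower bounds occupy \S\ref{sec:lower} and \S\ref{sec:monotone}, and \S\ref{sec:comparison} contains a comparison of aggregators.

\subsection{The model and the loss}

In the Gaussian partial information model of \cite{SPU}, evidence is a white noise $\{X_B\}$ on a set $S$, with $\Cov(X_B,X_{B'})=|B\cap B'|$. The event to be predicted is $A=\{X_S\ge0\}$. Following \cite{EPSU}, we take $|S|=2$ and give forecaster $i$ a set $B_i$ of measure one. The resulting calibrated forecast is
$$p_i=\Phi(Z_i),\qquad Z_i:=X_{B_i}.$$
An \emph{aggregator} is a Borel function $g$ of the forecasts with values in $[0,1]$. It does not see the sets. We regard $g$ as a function of $(Z_1,\dots,Z_N)$ and call it \emph{monotone} if it is nondecreasing in each coordinate. Its Brier loss is
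$$R(g):=\E(g-\one_A)^2 .$$
This is minimized by the \emph{revealed aggregator} $p''=\P(A\mid p_1,\dots,p_N)$.

When $N=2$ and $\rho=|B_1\cap B_2|$ is uniform on $[0,1]$, the theorem of \cite{EPSU} states that for forecasts $p\le q$,
\begin{equation}\label{eq:two}
p''=\frac{p}{2(1-q)}\ \text{ if }p+q\le1,\qquad
p''=1-\frac{1-q}{2p}\ \text{ if }p+q\ge1 .
\end{equation}
This function is monotone.

\subsection{Aggregation of many forecasts}

For more than two forecasters, the information structure has been estimated from repeated forecasts \cite{SJPU} or restricted to a family with few parameters \cite{SPU}. The extension proposed in \cite{EPSU} gives all pairs one common overlap, whereas we let the overlap vary from pair to pair. A Bayesian one-shot aggregator that uses the dispersion of the forecasts is developed in \cite{Sat22}.

Measures of central tendency are known to differ from the revealed aggregator \cite{Sat17}, and the usual remedy is to push them towards zero or one. Theorem~\ref{th:monotone} covers every monotone remedy of this kind and shows that it loses a power of $N$. Over broad classes of information structures, even a large poll need not reveal the outcome \cite{ABS}, which has led to methods that also elicit beliefs about other forecasters \cite{CMP}. We use the forecasts alone.

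\subsection{Related methods}

Our problem reduces to locating the center of a symmetric random density built from Brownian local time. Pairwise sums have been used to locate a center of symmetry since \cite{HL}. For unknown densities, see \cite{Stone} for the regular theory and \cite{CV} for finite-sample limits. The closest precedent we know for the exponent $3/4$ is Koike's rate for estimating a small lag between two noisily observed Brownian motions \cite{Koike}. His observations are jointly Gaussian and made at known times. Here the times are hidden, and the proofs are different.

The jump that appears in \eqref{eq:mean} as $N\to\infty$ is the analogue of the jump of the derivative of self-intersection local time \cite{Rosen,Mark}, and our variance computation uses the Fourier method customary in that subject. Theorem~\ref{th:monotone} adapts the classical argument that a monotone Boolean function has total influence at most $\sqrt N$ \cite{OD}. The standard facts about Brownian motion that we use are in \cite{RY}.

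\section{A crowd with uniform overlap}\label{sec:crowd}

Throughout, $N\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. We write $\varphi_t$ for the $N(0,t)$ density, $\varphi=\varphi_1$, $\bar\Phi=1-\Phi$, and $\br a=(1+a^2)^{1/2}$.

\subsection{The population}

Let $S$ be the circle $\R/2\mathbb Z$, with distance $d$, and let $B(u)=[u,u+1)$. Then $|B(u)\cap B(v)|=1-d(u,v)$.

\begin{proposition}\label{pr:unique}
Let $u_1,u_2$ be independent with a common law on $S$. The overlap $|B(u_1)\cap B(u_2)|$ is uniform on $[0,1]$ if and only if that law is uniform.
\end{proposition}

\begin{proof}
The difference $u_1-u_2$ is symmetric, so $d(u_1,u_2)$ is uniform on $[0,1]$ exactly when $u_1-u_2$ is uniform on $S$. This holds exactly when $|\E e^{i\pi nu_1}|^2=0$ for every integer $n\neq0$.
\end{proof}

From now on $B_i=B(u_i)$, where the $u_i$ are uniform and independent of each other and of the noise. Every pair of forecasters then follows the model of \cite{EPSU} and has revealed aggregator \eqref{eq:two}.

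\subsection{The joint law of the forecasts}

Put $\xi(u)=X_{B(u)}-X_S/2$. This Gaussian process is stationary, has variance $1/2$, is independent of $X_S$, and satisfies $\xi(u+1)=-\xi(u)$. The process
$$\beta_t=(X_{[1,1+t)}-X_{[0,t)})/\sqrt2,\qquad 0\le t\le1,$$
is a standard Brownian motion, and $\xi(t)=\sqrt2(\beta_t-\beta_1/2)$ on $[0,1]$. Therefore
\begin{equation}\label{eq:rep}
Z_i=\frac{X_S}2+\xi_i,\qquad
\xi_i:=\xi(u_i)=\varepsilon_i\sqrt2\Big(\beta_{t_i}-\frac{\beta_1}2\Big).
\end{equation}
Here the $t_i$ are uniform on $[0,1]$, the $\varepsilon_i$ are fair signs, and $X_S$, $\beta$, the $t_i$ and the $\varepsilon_i$ are all independent. We write $\E_s$ and $\P_s$ for conditioning on $X_S=s$.

Both lower bounds rest on the fact that a good aggregator must respond steeply to $s$.

\begin{lemma}\label{le:steep}
Let $\mathcal E$ be an event independent of $X_S$ with $\P(\mathcal E)\ge1/2$. If $M\ge1$ and
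$\E_s[g\mid\mathcal E]-\E_{-s}[g\mid\mathcal E]\le Ms$ for all $s>0$, then $R(g)\ge c/M$.
\end{lemma}

\begin{proof}
Call the two conditional means $a$ and $b$. If $s\le1/(2M)$, then $(1-a)+b\ge1/2$, so $(1-a)^2+b^2\ge1/8$. Jensen's inequality gives
$R(g)\ge\frac1{16}\int_0^{1/(2M)}\varphi_2(s)\,ds$.
\end{proof}

\section{A closed-form aggregator}\label{sec:upper}

Two forecasters with complementary sets satisfy $Z_i+Z_j=X_S$, so together they know the outcome. The aggregator cannot tell which pairs are nearly complementary, but a rough count suggests how to use them. Suppose $|X_S|\le N^{-1/2}$. About $N^{3/2}$ pairs have $Z_i+Z_j$ of order $N^{-1/2}$, mostly by accident, and the sum of the signs of these $Z_i+Z_j$ fluctuates by about $N^{3/4}$. Among them, about $N$ pairs have overlap of order $1/N$, and these bias the sum by about $N^{3/2}X_S$. The sign of $X_S$ should therefore be visible once $|X_S|\gg N^{-3/4}$.

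\begin{theorem}\label{th:upper}
Let $k(z)=z\varphi(z)$ and $Z_i=\Phi^{-1}(p_i)$. The aggregator
\begin{equation}\label{eq:gN}
g_N=\Phi\Bigg(\Big(\frac1{\sqrt N}\sum_iZ_i\Big)^{3}
+\frac1{N^{3/4}}\sum_{i\ne j}k\big(\sqrt N(Z_i+Z_j)\big)\Bigg)
\end{equation}
satisfies $R(g_N)\le CN^{-3/4}$.
\end{theorem}

\noindent{\sc Proof:}
Put $T=\sqrt N$ and
$$k_T(x)=T^2k(Tx)=-\frac{d^2}{dx^2}\Phi(Tx),\qquad
\kappa_{ij}=k_T(Z_i+Z_j),\qquad
U=\binom N2^{-1}\sum_{i<j}\kappa_{ij}.$$
Then $g_N=\Phi(Y^3+V)$, where $Y=T^{-1}\sum_iZ_i$ and $V=(1-1/N)N^{1/4}U$. We compute the mean of $U$, bound its variance, and then bound the loss.

\subsection{Computation of the mean}

Given the overlap $\rho$, the sum $\xi_1+\xi_2$ is $N(0,2\rho)$. Hence
$$\E_s[\Phi(T(Z_1+Z_2))\mid\rho]=\Phi\Big(\frac s{\sqrt{2\rho+T^{-2}}}\Big)=:h(s,\rho).$$
By the heat equation, $\E_s[\kappa_{12}\mid\rho]=-\partial_s^2h=-\partial_\rho h$. Integration against the uniform prior gives
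\begin{equation}\label{eq:mean}
\E_sU=\Phi(Ts)-\Phi\Big(\frac s{\sqrt{2+T^{-2}}}\Big).
\end{equation}
If $0<s\le1$ and $x=Ts\wedge1$, then $s\le x$, and \eqref{eq:mean} is at least $\Phi(x)-\Phi(x/\sqrt2)$. Thus
\begin{equation}\label{eq:signal}
\E_sU\ge0\quad(s>0),\qquad \E_sU\ge c\,(Ts\wedge1)\quad(0<s\le1).
\end{equation}

\subsection{Computation of the variance}

We claim that
\begin{equation}\label{eq:var}
\Var_sU\le C(T^{-1}+|s|).
\end{equation}
Sorting pairs of pairs by the number of forecasters involved gives
$$\Var_sU\le\frac4{N^2}\E_s\kappa_{12}^2+\frac4N|\E_s\kappa_{12}\kappa_{13}|
+|\Cov_s(\kappa_{12},\kappa_{34})|.$$
It suffices to bound the three moments by $CT^3$, $CT$ and $C|s|$ respectively. We use the representation
\begin{equation}\label{eq:fourier}
k_T(x)=\frac1{2\pi i}\int_\R a\,w(a)e^{iax}\,da,\qquad w(a)=e^{-a^2/(2T^2)},
\end{equation}
and the bounds $\int_0^1x^je^{-a^2x}dx\le C\br a^{-2j-2}$ for $j=0,1,2$.

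\medskip\noindent\emph{Two forecasters.}
The density of $\xi_1+\xi_2$ is at most $\int_0^1(4\pi\rho)^{-1/2}d\rho<1$. Hence $\E_s\kappa_{12}^2\le\int k_T^2=CT^3$.

\medskip\noindent\emph{Three forecasters.}
Let $\chi(a,b)=\E\exp(ia(\xi_1+\xi_2)+ib(\xi_1+\xi_3))$. By stationarity we may take $u_1=0$. Since $\xi(t)=2^{-1/2}\int_0^1\sgn(t-r)\,d\beta_r$ for $t\in[0,1]$,
$$a(\xi_1+\xi_2)+b(\xi_1+\xi_3)=-\sqrt2\int_0^1\big(a\,e_2(r)+b\,e_3(r)\big)\,d\beta_r .$$
Here $e_j$ takes values in $\{0,1\}$ and changes value once, at $t_j$. It follows that $\chi(a,b)=\E\exp(-\int_0^1(ae_2+be_3)^2dr)$.

On the three intervals cut out by $t_2$ and $t_3$, the pair $(e_2,e_3)$ takes three different values. So on two of these intervals $ae_2+be_3$ equals two different entries of the list $a,\,b,\,a+b$. Given the signs and the order of $t_2,t_3$, the lengths of those two intervals have joint density at most $2$. Therefore
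$$0\le\chi(a,b)\le C\big(\br a^{-2}\br b^{-2}+\br a^{-2}\br{a+b}^{-2}+\br b^{-2}\br{a+b}^{-2}\big).$$
By \eqref{eq:fourier}, $|\E_s\kappa_{12}\kappa_{13}|\le\iint|ab|\,w(a)w(b)\chi(a,b)\,da\,db$. Cauchy--Schwarz gives $\int w(a)\br{a+x}^{-1}da\le C\sqrt T$ for every $x$, so the first term contributes at most $CT$. For the second term,
$$|ab|\br a^{-2}\br{a+b}^{-2}\le\br{a+b}^{-2}+\br a^{-1}\br{a+b}^{-1},$$
and both summands contribute at most $CT$. The third term is symmetric to the second.

\medskip\noindent\emph{Four forecasters.}
The function $\psi(a)=\E[e^{ia\xi_1}\mid\beta]$ is real and even. Given $\beta$ and $X_S=s$, the variables $\kappa_{12}$ and $\kappa_{34}$ are independent with common mean
$$\frac1{2\pi}\int\omega(a)\,a^2\psi(a)^2\,da,\qquad \omega(a)=w(a)\frac{\sin(as)}a .$$
Let $D(a,b)=\Cov(\psi(a)^2,\psi(b)^2)$. We will show that
\begin{equation}\label{eq:D}
0\le a^2b^2D(a,b)\le C\br{|a|-|b|}^{-2}.
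\end{equation}
Since $2|\omega(a)\omega(b)|\le\omega(a)^2+\omega(b)^2$, this gives
$|\Cov_s(\kappa_{12},\kappa_{34})|\le C\int\omega^2\le C|s|$, as required.

Assume $0\le a\le b$. We have $D(a,b)=\Cov(\cos a(\xi_1-\xi_2),\cos b(\xi_3-\xi_4))$. Let $I$ be the shorter arc between $u_1$ and $u_2$, and let $I'$ be the shorter arc between $u_3$ and $u_4$. Their lengths $r,r'$ and their midpoints are independent and uniform. Put $m=|I\cap I'|$ and $m'=|I\cap(I'+1)|$.

Since $\xi_1-\xi_2=\pm(X_{I+1}-X_I)$, the two differences have conditional variances $2r,2r'$ and conditional covariance $\pm2(m-m')$. With $\Psi(x)=\cosh(2abx)-1$, we obtain
$$D(a,b)=\E\big[e^{-a^2r-b^2r'}\Psi(m-m')\big]\le2\,\E\big[e^{-a^2r-b^2r'}\Psi(m)\big].$$
The inequality holds because $\Psi(m-m')\le\Psi(m)+\Psi(m')$ and $m,m'$ have the same law given $r,r'$. That law has mass $|r-r'|/2$ at $r\wedge r'$, density $1$ on $(0,r\wedge r')$, and its remaining mass at $0$. Hence
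\begin{align*}
D(a,b)&\le\int_0^1\!\!\int_0^1e^{-a^2r-b^2r'}
\Big(|r-r'|\Psi(r\wedge r')+2\int_0^{r\wedge r'}\Psi(x)\,dx\Big)dr\,dr'\\
&\le CH\big(\br a^{-4}+\br b^{-4}+\br a^{-2}\br b^{-2}\big)\le CH\br a^{-4},
\end{align*}
where
$$H=\int_0^1e^{-(a^2+b^2)x}\Psi(x)\,dx=\frac12\int_0^1e^{-(b-a)^2x}(1-e^{-2abx})^2\,dx .$$
If $b\le2a$, then $a^2b^2\le4\br a^4$, and $H\le C\br{b-a}^{-2}$ gives \eqref{eq:D}. If $b>2a$, then $b\le2(b-a)$, and $H\le Ca^2b^2\br{b-a}^{-6}$ gives \eqref{eq:D}. This proves \eqref{eq:var}.

\subsection{Computation of the loss}

Fix $s>0$ and put $y=Ts$. Then $Y=y/2+\eta$, where $\eta=T^{-1}\sum_i\xi_i$. Averaging first over the signs in \eqref{eq:rep} gives $\E\eta^6\le15\,\E\xi_1^6$. Considering separately $|\eta|\le y/4$ and $|\eta|>y/4$ shows that $Y^3\ge(y/4)^3-2|\eta|^3$.

By \eqref{eq:signal}, and because $y^3\ge N^{1/4}$ when $s>1$,
$$\mu(y):=(y/4)^3+\E_sV\ge c\big(y^3+N^{1/4}(y\wedge1)\big).$$
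By \eqref{eq:var}, $\Var_sV\le C(1+y)$. If $\zeta$ is an independent standard normal, Markov's inequality gives
$$\E_s(1-g_N)\le\P_s\big(\zeta+2|\eta|^3+|V-\E_sV|\ge\mu(y)\big)\le\frac{C(1+y)}{\mu(y)^2}.$$
We have $\mu(y)^2\ge cN^{1/2}y^2$ for $y\le1$, and $\mu(y)^2\ge cN^{1/4}y^3$ for $y\ge1$. The case $s<0$ is symmetric, so
$$R(g_N)\le\frac CT\left(\int_0^1\Big(1\wedge\frac1{N^{1/2}y^2}\Big)dy+\int_1^\infty\frac{dy}{N^{1/4}y^2}\right)\le CN^{-3/4}.\eqno\Box$$

\section{The loss of the revealed aggregator}\label{sec:lower}

We next show that no aggregator improves on \eqref{eq:gN} by more than a constant factor.

\begin{theorem}\label{th:lower}
Every aggregator satisfies $R(g)\ge cN^{-3/4}$. Consequently
$$cN^{-3/4}\le R(p'')\le CN^{-3/4}.$$
\end{theorem}

\noindent{\sc Proof:}
Let $L(x)$ be the local time of $\beta$ at level $x$ and time $1$. It is the density of $\beta_{t_1}$ given $\beta$, and it is too rough to have finite Fisher information. We therefore condition only on the part of the path sampled by the other forecasters.

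Let $\Pi$ be a finite random collection of times in $(0,1)$, independent of $\beta$. Let $\G$ be generated by these times, the values of $\beta$ at them, and $\beta_1$. Define
$$\ell(x)=\E[L(x)\mid\G],\qquad J(\Pi)=\E\int\frac{\ell'(x)^2}{\ell(x)}\,dx .$$
Write $J_n$ for $J(\Pi)$ when $\Pi$ consists of $n$ independent uniform times. We will prove that
\begin{equation}\label{eq:J}
J_{N-1}\le C\sqrt N,
\end{equation}
and then deduce the theorem.

\subsection{Computation of the conditional density}

The times in $\Pi$ cut $[0,1]$ into \emph{gaps}. Given $\G$, the path on each gap is a Brownian bridge. A bridge from $a$ to $b$ of duration $\tau$ has expected local time
\begin{equation}\label{eq:bridge}
\int_0^\tau\frac{\varphi_t(x-a)\varphi_{\tau-t}(b-x)}{\varphi_\tau(b-a)}\,dt
=\frac{\bar\Phi\big((|x-a|+|x-b|)/\sqrt\tau\big)}{\varphi_\tau(b-a)}.
\end{equation}
This classical identity follows by taking Laplace transforms of the numerators in $\tau$. By the reflection principle, the derivative of \eqref{eq:bridge} at $x\ne a,b$ is
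\begin{equation}\label{eq:derivative}
\big(\sgn(a-x)+\sgn(b-x)\big)\,\P(\text{the bridge visits }x).
\end{equation}
The function $\ell$ is the sum of \eqref{eq:bridge} over the gaps. It is positive, vanishes at infinity, and has Lipschitz constant at most twice the number of gaps.

When one more time is added to $\Pi$, the old $\ell(x)$ is the conditional expectation of the new one. By the Lipschitz bound, the same holds for $\ell'(x)$ at almost every $x$. Conditional Cauchy--Schwarz then gives $J_n\le J_{n+1}$. A Poisson variable of mean $2N$ is at least $N-1$ with probability at least $1/2$. So \eqref{eq:J} follows if we show that $J(\Pi)\le C\sqrt n$ when $\Pi$ is a Poisson process of rate $n\ge1$.

\subsection{Computation of the Fisher information}

Continue $\beta$ and the Poisson process to $[0,\infty)$, leaving $\G$ unchanged, and fix $x\ne0$. Let $\sigma_1$ be the first visit to $x$. Let $\tau_j$ be the first Poisson time after $\sigma_j$, and let $\sigma_{j+1}$ be the first visit to $x$ after $\tau_j$. Then $K=\#\{j:\sigma_j<1\}$ is the number of gaps in which $x$ is visited. For $1\le j\le K$, put
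$$r_j=(\tau_j\wedge1)-\sigma_j,\qquad
\zeta_j=\frac{\beta_{\tau_j\wedge1}-x}{\sqrt{r_j}},\qquad
\lambda_j=\sqrt{r_j}\,\frac{\bar\Phi(|\zeta_j|)}{\varphi(\zeta_j)} .$$
Let $\delta_0=\sgn(-x)$ and $\delta_j=\sgn\zeta_j$, and set
$$W=\sum_{j=1}^K(\delta_{j-1}+\delta_j),\qquad\Lambda=\sum_{j=1}^K\lambda_j .$$

The signs of $\beta-x$ at the two ends of the $j$th visited gap are $\delta_{j-1}$ and $\delta_j$. So \eqref{eq:derivative} gives $\ell'(x)=\E[W\mid\G]$. Stopping each bridge at its first visit to $x$, and applying \eqref{eq:bridge} with $a=x$ to the remainder, gives $\ell(x)=\E[\Lambda\mid\G]$.

The Poisson process and the path $|\beta-x|$ determine $K$ and $\Lambda$. Given these two processes, $\delta_1,\dots,\delta_K$ are independent fair signs, since they belong to different excursions from $x$. The conditional mean of $W^2$ is thus at most $4K$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
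\E\frac{\ell'(x)^2}{\ell(x)}\le\E\Big[\frac{W^2}\Lambda;\,\sigma_1<1\Big]
\le4\,\E\Big[\frac K\Lambda;\,\sigma_1<1\Big].
\end{equation}

For all $j\ge1$, define $\lambda_j^*$ in the same way as $\lambda_j$, but with $\tau_j$ in place of $\tau_j\wedge1$. Then $\lambda_j=\lambda_j^*$ for $j<K$. By the strong Markov property, the $\lambda_j^*$ are i.i.d.\ and independent of $\sigma_1$. Each is formed from an exponential duration of rate $n$ and an independent standard normal. Since $\varphi(z)/\bar\Phi(z)\le C(1+z)$ for $z\ge0$, the $L^{3/2}$ norm of $1/\lambda_1^*$ is at most $C\sqrt n$. Doob's inequality for the reversed martingale of averages gives
$$\E\,\Theta\le C\sqrt n,\qquad\text{where }\ \Theta=\sup_{m\ge1}\frac1m\sum_{j=1}^m\frac1{\lambda_j^*}.$$

If $K\ge2$, the inequality between harmonic and arithmetic means gives
$$\frac K\Lambda\le\frac{2(K-1)}{\sum_{j<K}\lambda_j^*}\le2\Theta .$$
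If $K=1$, then $K/\Lambda=1/\lambda_1$. On $\{\sigma_1<1\}$,
$$\E[1/\lambda_1\mid\sigma_1]\le C\,\E[r_1^{-1/2}\mid\sigma_1]\le C\big(\sqrt n+(1-\sigma_1)^{-1/2}\big).$$
The density of $\sigma_1$ at $t$ is $|x|\varphi_t(x)/t$, whose integral over $x$ is $\sqrt{2/(\pi t)}$. Integrating \eqref{eq:CS} over $x$, we conclude that
$$J(\Pi)\le C\int_0^1\big(\sqrt n+(1-t)^{-1/2}\big)\frac{dt}{\sqrt t}\le C\sqrt n .$$
This proves \eqref{eq:J}.

\subsection{From one forecaster to the crowd}

Take $\Pi=(t_2,\dots,t_N)$ and write $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$. Given $\G$ and all the signs, $\xi_2,\dots,\xi_N$ are known and $\beta_{t_1}$ has density $\ell$. If $f$ is smooth and bounded with bounded gradient, integration by parts gives
$$\E\,\partial_1f(\boldsymbol\xi)=\E[f(\boldsymbol\xi)\alpha_1(\boldsymbol\xi)],\qquad
\alpha_1(\boldsymbol\xi):=-\E\Big[\frac{\varepsilon_1}{\sqrt2}\,\frac{\ell'(\beta_{t_1})}{\ell(\beta_{t_1})}\,\Big|\,\boldsymbol\xi\Big].$$
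Here $\E\alpha_1^2\le J_{N-1}$. Define $\alpha_2,\dots,\alpha_N$ in the same way.

The integration by parts identity determines each $\alpha_i$ almost surely, and the law of $\boldsymbol\xi$ is invariant under changing the sign of any one coordinate. Hence $\alpha_i$ is odd in $\xi_i$ and even in the other coordinates. In particular $\E\alpha_i\alpha_j=0$ for $i\ne j$. For a smooth aggregator $g$ with bounded gradient, it follows that
$$\frac d{ds}\E_sg=\frac12\,\E_s\Big[g\sum_i\alpha_i(\boldsymbol\xi)\Big]\le\frac12\sqrt{NJ_{N-1}}\le CN^{3/4}.$$
Thus $\E_sg-\E_{-s}g\le CN^{3/4}s$. Approximation in $L^1(\P_s+\P_{-s})$ extends this to all aggregators, and Lemma~\ref{le:steep} gives $R(g)\ge cN^{-3/4}$. The upper bound on $R(p'')$ follows from Theorem~\ref{th:upper}. \hfill$\Box$

\section{Monotone aggregators}\label{sec:monotone}

\begin{theorem}\label{th:monotone}
Every monotone aggregator satisfies
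$$R(g)\ge\frac c{\sqrt N\,\log N},$$
while the extremized probit average $\Phi(N^{-1/2}\sum_iZ_i)$ has loss at most $C/\sqrt N$. In particular, for all large $N$ the revealed aggregator has no monotone version.
\end{theorem}

\noindent{\sc Proof:}
In the notation of \S\ref{sec:upper}, $\E_s(1-\Phi(Y))=\P(\zeta-\eta>y/2)\le1\wedge6y^{-2}$ for $s>0$. Integration gives the upper bound. The last assertion follows from the lower bound and Theorem~\ref{th:upper}. It remains to prove the lower bound.

\subsection{A bound on the local time}

Let $F(x)=\int_{-\infty}^xL$ and $F_*=F\wedge(1-F)$. We claim that on an event $\mathcal E$ of probability at least $1/2$, determined by $\beta$,
\begin{equation}\label{eq:local}
L(x)\le\Gamma\sqrt{F_*(x)+1/N}\quad\text{for all }x,\qquad\Gamma=C\sqrt{\log N}.
\end{equation}
Choose an integer $b$, independent of $N$, such that with probability at least $3/4$ all of the following hold: $|\beta|\le b$ on $[0,1]$; $L\le b$; $L$ is H\"older of exponent $1/3$ with constant $b$; and $F_*(\beta_1)\ge1/b$. Tanaka's formula gives
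$$L(x)\le2\Big|\int_0^1\one_{\beta_t>x}\,d\beta_t\Big|\ \text{ if }x\ge\beta_1,\qquad
L(x)\le2\Big|\int_0^1\one_{\beta_t\le x}\,d\beta_t\Big|\ \text{ if }x\le\beta_1 .$$
The quadratic variations of these integrals are $1-F(x)$ and $F(x)$. When $F_*(\beta_1)\ge1/b$, each is at most $bF_*(x)$ in the indicated range.

For either integral, the probability that its quadratic variation is at most $v$ while its absolute value exceeds $\theta\sqrt v$ is at most $2e^{-\theta^2/2}$. Apply this for all $v\in\{1/N,2/N,\dots,1\}$ and all $x\in N^{-2}\mathbb Z\cap[-b,b]$. There are at most $6bN^3$ exceptional events, so for $\theta=C\sqrt{\log N}$ with $C$ large their union has probability at most $1/4$. This gives \eqref{eq:local} on the grid. Moving $x$ by at most $N^{-2}$ changes $L$ by at most $bN^{-2/3}$ and $F_*$ by at most $bN^{-2}$. So \eqref{eq:local} holds everywhere after enlarging $C$.

\subsection{A bound on the total influence}

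Let $g$ be monotone and smooth, with bounded gradient. Condition on the signs and on a path $\beta$ in $\mathcal E$; all expectations below are conditional. The $\xi_i$ are now independent, with densities $f_i$ and distribution functions $F_i$. By \eqref{eq:local},
$$f_i\le\Gamma\big(\gamma(F_i)+N^{-1/2}\big),\qquad
\gamma(v):=\sqrt{(v\wedge(1-v))+1/N}-N^{-1/2}.$$
Fix all coordinates but the $i$th, and evaluate $g$ at $Z_i=s/2+z$. Since $\partial_ig\ge0$, $\int\partial_ig\,dz\le1$ and $\gamma(0)=\gamma(1)=0$,
$$\int\partial_ig\,f_i\,dz\le\Gamma\int\partial_ig\,\gamma(F_i)\,dz+\frac\Gamma{\sqrt N}
=-\Gamma\int g\,\gamma'(F_i)f_i\,dz+\frac\Gamma{\sqrt N}.$$
The $F_i(\xi_i)$ are independent and uniform. Hence the $\gamma'(F_i(\xi_i))$ are independent, with mean zero and variance $\frac12\log(1+N/2)\le\log N$. Summing over $i$ gives
$$\frac d{ds}\E_sg\le\frac\Gamma2\Big(\E\Big|\sum_i\gamma'(F_i(\xi_i))\Big|+\sqrt N\Big)\le C\sqrt N\log N .$$
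Mollification preserves monotonicity and converges almost everywhere, and the conditional law of the $Z_i$ has a density. So every monotone aggregator satisfies the hypothesis of Lemma~\ref{le:steep} with $M=C\sqrt N\log N$. \hfill$\Box$

\section{Comparison of aggregators}\label{sec:comparison}

The table compares the common aggregators with $g_N$ and $p''$. The first row holds because both averages converge almost surely to limits strictly between $0$ and $1$.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Aggregator & Brier loss\\
\hline
average, probit average & at least $c$\\
\hline
log odds sum, any extremized mean or median & at least $cN^{-1/2}/\log N$\\
\hline
best monotone aggregator & $N^{-1/2+o(1)}$\\
\hline
$g_N$ & of order $N^{-3/4}$\\
\hline
revealed aggregator $p''$ & of order $N^{-3/4}$\\
\hline
\end{tabular}
\end{center}

Formula \eqref{eq:gN} shows how monotonicity fails. Suppose one member of a large poll says $0.20$, and another moves from $0.60$ to just under $0.80$. The pair now looks as though it might hold complementary evidence. If it does, then $X_S$ is slightly negative. The term for this pair therefore falls, although a forecast has risen.

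The guarantee for $g_N$ does not need the overlap to be exactly uniform. Call a law for the endpoints $u_i$ \emph{balanced} if it is invariant under $u\mapsto u+1$, so that each piece of evidence reaches half of the population.

\begin{proposition}\label{pr:minimax}
Fix $Q\ge1$, and consider the balanced laws whose density is at most $Q$ times the uniform density. Under each of them $R(g_N)\le C_QN^{-3/4}$, where $C_Q$ depends only on $Q$. Hence the minimax loss over this class has order $N^{-3/4}$, and uniform overlap is least favorable up to a constant factor.
\end{proposition}

\begin{proof}
The signs in \eqref{eq:rep} remain fair and independent. The quantities $\E_s\kappa_{12}^2$, $\chi$ and $D$ are averages of nonnegative functions of at most four endpoints, so \eqref{eq:var} holds with an extra factor $Q^4$. It remains to check \eqref{eq:signal}. We have
$$\E_sU=\E[s\,v^{-3/2}\varphi(s/\sqrt v)],\qquad v=2\rho+T^{-2},$$
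which is nonnegative for $s>0$. By balance, $\rho$ has the law of $d(u_1,u_2)$, whose density is at most $Q$. For $\epsilon\le1$, cut $S$ into at most $3/\epsilon$ arcs of length at most $\epsilon$. The points $u_1,u_2$ fall in the same arc with probability at least $\epsilon/3$, so $\P(\epsilon/(6Q)\le\rho\le\epsilon)\ge\epsilon/6$. For $0<s\le1$, the choice $\epsilon=\max\{s^2,T^{-2}\}$ gives $\E_sU\ge c_Q\,s/\sqrt\epsilon=c_Q(Ts\wedge1)$. The minimax lower bound is Theorem~\ref{th:lower}.
\end{proof}

Some assumption beyond the law of a pair is necessary, as the following crowd shows. Draw one uniform $t\in(0,1)$, and split $S$ into intervals $S_0,S_1,S_2$ of lengths $2-2t,\,t,\,t$. Give forecaster $i$ one of $S_1,S_2$ by a fair coin, together with the points of $S_0$ whose relative position in $S_0$ has $i$th binary digit $1$. Each overlap is $(1\pm t)/2$, which is uniform on $[0,1]$. Given $t$, the coins and $X_{S_1}-X_{S_2}$, the $Z_i$ are known translates of $X_S/2$ plus independent $N(0,(1-t)/2)$ errors. Lemma~\ref{le:steep}, with $\mathcal E=\{t\le1/2\}$ and $M=C\sqrt N$, shows that every aggregator for this crowd has loss at least $cN^{-1/2}$.

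The sets in this example are not independent. We do not know whether the upper bound $CN^{-3/4}$ holds for every i.i.d.\ population of half sets with uniform overlap when the sets need not be arcs. Identity \eqref{eq:mean} holds for all such populations, but our proof of \eqref{eq:var} uses the circle. Finally, $g_N$ reads the forecasts at resolution $N^{-1/2}$, so our results do not apply to coarsely rounded polls.

\begin{thebibliography}{99}

\bibitem{ABS}
Arieli, I., Babichenko, Y. and Smorodinsky, R.
\emph{Robust forecast aggregation.}
Proceedings of the National Academy of Sciences \textbf{115} (2018). arXiv:1710.02838.

\bibitem{CMP}
Chen, Y.-C., Mueller-Frank, M. and Pai, M.
\emph{The wisdom of the crowd and higher-order beliefs.}
arXiv:2102.02666 (2021).

\bibitem{CV}
Compton, S. and Valiant, G.
\emph{Attainability of two-point testing rates for finite-sample location estimation.}
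arXiv:2502.05730 (2025).

\bibitem{EPSU}
Ernst, P., Pemantle, R., Satop\"a\"a, V. and Ungar, L.
\emph{Bayesian aggregation of two forecasts in the partial information framework.}
arXiv:1608.04717 (2016).

\bibitem{HL}
Hodges, J. and Lehmann, E.
\emph{Estimates of location based on rank tests.}
Annals of Mathematical Statistics \textbf{34} (1963), 598--611.

\bibitem{Koike}
Koike, Y.
\emph{On the asymptotic structure of Brownian motions with a small lead-lag effect.}
arXiv:1601.03614 (2016).

\bibitem{Mark}
Markowsky, G.
\emph{A Tanaka formula for the derivative of intersection local time in $\R^1$.}
arXiv:math/0609084 (2006).

\bibitem{OD}
O'Donnell, R.
\emph{Analysis of Boolean Functions.}
Cambridge University Press (2014).

\bibitem{RY}
Revuz, D. and Yor, M.
\emph{Continuous Martingales and Brownian Motion}, 3rd ed.
Springer (1999).

\bibitem{Rosen}
Rosen, J.
\emph{Derivatives of self-intersection local times.}
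S\'eminaire de Probabilit\'es XXXVIII, Lecture Notes in Mathematics \textbf{1857}, Springer (2005).

\bibitem{Sat17}
Satop\"a\"a, V.
\emph{Combining information from multiple forecasters: inefficiency of central tendency.}
arXiv:1706.06006 (2017).

\bibitem{Sat22}
Satop\"a\"a, V.
\emph{Regularized aggregation of one-off probability predictions.}
Operations Research (2022). doi:10.1287/opre.2021.2224.

\bibitem{SJPU}
Satop\"a\"a, V., Jensen, S., Pemantle, R. and Ungar, L.
\emph{Partial information framework: model-based aggregation of estimates from diverse information sources.}
arXiv:1505.06472 (2015).

\bibitem{SPU}
Satop\"a\"a, V., Pemantle, R. and Ungar, L.
\emph{Modeling probability forecasts via information diversity.}
Journal of the American Statistical Association \textbf{111} (2016), 1623--1633.

\bibitem{Stone}
Stone, C.
\emph{Adaptive maximum likelihood estimators of a location parameter.}
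Annals of Statistics \textbf{3} (1975), 267--284.

\end{thebibliography}

\end{document}
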